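# Does Load Balance Survive a Larger Budget? Sharp Transfer Bounds for Top-K Routing under Heterogeneous Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Resource-adaptive federated fine-tuning shares one Sparse Mixture-of-Experts (SMoE) router among clients that activate different numbers of experts. Balancing methods, however, control utilization only at the budgets they observe. We ask how overloaded an expert can be at budget $K'$ when the router is perfectly balanced at a smaller budget $K$. For arbitrary tokens, one expert can receive every token already at budget $K+1$. For an affine router with $M$ experts, we prove that the worst-case overload is $\Theta((\log M)^{K'-K})$ for Gaussian tokens and $\Theta((\log M)^{2(K'-K)})$ for log-concave tokens. The constants depend only on $K$ and $K'$. In particular, they do not depend on the token dimension, the covariance or the router weights. The upper bounds follow from a dimension-free inequality for the mass that a polyhedron gains when a few of its facets are removed.

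## 1. Introduction

Heterogeneous sparsity lets devices with different resources fine-tune one foundation model. All clients rank the experts with the same router, and client $c$ activates the first $K_c$ of them (Tran et al., 2025). UB-SMoE (Tran et al., 2026) identifies expert utilization imbalance as a main difficulty in this setting. It adjusts the router logits so that utilization, averaged over the clients, approaches uniformity.

An average says little about a client of small weight, or about a budget first used at deployment. If most clients run Top-1, the server essentially balances first choices, while a high-resource client also uses second and later choices. This raises the question of **balance transfer**: *if a router is balanced at one budget, how unbalanced can it be at another?*

Lowering the budget is harmless for the maximal load (Sec. 3). Raising it presents two difficulties:

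1. **Many small contributions.** An expert can be runner-up to each of the other $M-1$ experts. Balance limits each contribution separately, and their sum gives only the trivial bound.
2. **No natural scale.** Experts may be near-duplicates, and their scores may have very different variances. A bound for all routers cannot rely on a score margin.

We resolve both for log-concave scores. Our contributions are:

- We prove that one extra active expert multiplies the maximal load by $O_K(\log^2 M)$, and by $O_K(\log M)$ for Gaussian scores (Theorem 4.1).
- We construct exactly balanced routers that attain both rates for every pair of budgets (Theorem 6.1).
- We prove a *relaxation inequality* for log-concave and Gaussian measures (Proposition 5.1), which can be read independently of routing.

| Token law | Worst overload at $K'$, given balance at $K<K'$ |
|---|---|
| Arbitrary | $M/K'$, the largest possible value |
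| Log-concave | $\Theta\big((\log M)^{2(K'-K)}\big)$ |
| Gaussian | $\Theta\big((\log M)^{K'-K}\big)$ |

*Table 1. Balance transfer for fixed $K<K'$ and $M\to\infty$.*

## 2. Preliminaries

Logarithms are natural. The symbol $C_K$ denotes a constant that depends only on $K$ and may change between occurrences.

**Definition 1 (Router).** An affine router with $M\ge2$ experts maps a random token $x\in\mathbb R^d$ to scores $S=W^{(r)}x+\phi\in\mathbb R^M$. At budget $K$ it activates the experts with the $K$ largest scores, or all experts if $K\ge M$.

**Definition 2 (Load and Balance).** Let $u_i(K)$ be the probability that expert $i$ is active at budget $K$, and let $L_K=\max_i u_i(K)$. For $K\le M$, the *overload* is $ML_K/K\ge1$. The router is *balanced at $K$* if $u_i(K)=K/M$ for all $i$.

**Definition 3 (Global Utilization).** Suppose client $c$ has weight $p_c$, budget $K_c$ and loads $u_{c,i}$. Following Tran et al. (2026), put
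$$\tilde u_i=\sum_c p_c\,u_{c,i}(K_c),\qquad \bar K=\sum_c p_cK_c .$$
The federation is *globally balanced* if $\tilde u_i=\bar K/M$ for all $i$.

## 3. Load Balance under Heterogeneous Sparsity

### 3.1 Lowering the Budget

Activation sets are nested, so $L_K\le L_{K'}$ for $K\le K'$. A router balanced at $K'$ therefore has overload at most $K'/K$ at budget $K$, for any token law.

### 3.2 Raising the Budget

No such bound holds in the other direction. Place expert $M$ first with probability $K/M$, and in position $K+1$ otherwise. Order the remaining experts uniformly at random. By symmetry the router is balanced at $K$, yet $u_M(K+1)=1$. Every law on rankings can be realized with $S=x$, so a transfer bound needs an assumption on the tokens.

## 4. Transfer Analysis

**Assumption 1 (Log-Concave Scores).** The law of $S$ is log-concave, possibly supported on an affine subspace.

This holds for every affine router when the token law is log-concave. It is preserved when independent Gaussian or Gumbel noise is added to the logits.

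**Assumption 2 (No Ties).** $\Pr(S_i=S_j)=0$ for $i\ne j$.

Throughout, **$a=1$ in the Gaussian case and $a=2$ in the general log-concave case.**

**Theorem 4.1 (Balance Transfer).** *Under Assumptions 1–2, for all $K\ge1$ and $M\ge2$,*
$$L_{K+1}\le C_K(\log M)^a\,L_K .$$
*Hence $L_{K'}\le C_{K'}(\log M)^{a(K'-K)}L_K$ for $K'>K$. For $K=1$ there is also a bound free of $M$:*
$$L_2\le C\,L_1\log^a(e/L_1),$$
*where $C$ is absolute, and $C=175$ is valid for $a=2$.*

The proof is in Appendix B. The last inequality has a direct probabilistic reading. If no coordinate of a log-concave vector is the largest with probability above $\varepsilon$, then no coordinate is among the two largest with probability above $175\,\varepsilon\log^2(e/\varepsilon)$.

**Corollary 1 (Federated Consequences).** *Let every client satisfy Assumptions 1–2, with budgets in $[K_{\min},K_{\max}]$.*

1. *If the clients share a token law and the federation is globally balanced, then every client, however small its weight, has*
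$$L_{K_c}\le C_{K_c}(\log M)^{a(K_c-K_{\min})}\bar K/M .$$
2. *Suppose the clients have $B$ distinct (token law, budget) pairs. Raising each budget by at most $\ell$ multiplies $\max_i\tilde u_i$ by at most $B\,C_{K_{\max}+\ell}(\log M)^{a\ell}$.*
3. *Suppose the unmodulated router is balanced at $K$. Change the logits of each token's top $N_p$ experts arbitrarily, as in the Dynamic Modulated Routing of UB-SMoE. Then the overload at any budget $K'\ge K$ is at most $C_{K'+N_p}(\log M)^{a(K'+N_p-K)}$.*

## 5. Methodology: Relaxing the Facets of an Orthant

### 5.1 From Ranks to Orthants

Fix an expert $i$ and let $n=M-1$. Let $\mu$ be the law of $Z=(S_i-S_j)_{j\ne i}$, with the other experts indexed by $[n]$. For $J,A\subseteq[n]$ define
$$O_J=\{z: z_j<0\iff j\in J\},\qquad q(J)=\mu(O_J),$$
$$P_A=\{z:z_j\ge0\text{ for all }j\notin A\},\qquad P=P_\emptyset .$$
On $O_J$, the experts ranked above $i$ are exactly those in $J$. Therefore
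$$u_i(K)=\sum_{|J|<K}q(J),\qquad \sum_{|J|=K,\ J\ni j}q(J)\le u_j(K).\tag{1}$$

### 5.2 The Relaxation Inequality

**Proposition 5.1 (Relaxation Inequality).** *Let $\mu$ be a log-concave probability measure on $\mathbb R^n$ with a positive continuous density, and let $p=\mu(P)$. Let $A_1,\dots,A_T\subseteq[n]$ be disjoint nonempty sets of size at most $K$, and put $\Delta_t=\mu(P_{A_t})-p$. Then*
$$\sum_{t}\min(\Delta_t,p)\le C_K\,p\log^a(e/p).$$
*For $a=2$ one may take $C_K=64eK$.*

**Log-concave measures.** If the sum is large, points of $P$ can be moved across many facets, one facet at a time. Averaging $m$ such moves crosses $m$ facets at once. This places mass in so many disjoint regions that the total exceeds one when $m\approx\log(1/p)$. Averaging shortens each move by a factor $m$, which accounts for the second logarithm.

**Gaussian measures.** We reveal the Gaussian vector along a Brownian path. Each group of facets must remain undecided for some time. While many groups are undecided, the conditional covariance is deficient in many directions. The total deficiency is bounded by the entropy $\log(1/p)$.

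### 5.3 Overlapping Sets

For $K=1$ the sets $J$ in (1) are disjoint singletons, so Proposition 5.1 suffices. For larger $K$ they overlap, and near-duplicate experts may cross their facets together. A sunflower argument shows that groups which cross together can be reduced to a disjoint family (Lemma 5).

## 6. Extremal Routers

**Theorem 6.1 (Sharpness).** *Fix $1\le K<K'$. There is $c>0$ such that, for all large $M$, some Gaussian ($a=1$) and some log-concave ($a=2$) score vector without ties is exactly balanced at $K$ and satisfies*
$$L_{K'}\ge c\,(\log M)^{a(K'-K)}/M .$$

Both examples take $S=(-Z_1,\dots,-Z_n,0)$ and have one parameter $\delta>0$.

- **Gaussian.** The $Z_j$ are independent $N(b,1)$ variables, with $\Pr(Z_j<0)/\Pr(Z_j>0)=\delta$.
- **Log-concave.** $Z$ has density proportional to $\exp(-\sum_j z_j^+)\,\mathbf 1\{\sum_j z_j^-\le\delta\}$, where $z^\pm=\max(\pm z,0)$.

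Table 2 evaluates the Gaussian example at the sizes used by Tran et al. (2026). Its entries are binomial probabilities with $(1+\delta)^{63}=64$.

| Budget | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Uniform load | 1.6% | 3.1% | 6.3% | 12.5% |
| Load of expert $M$ | 1.6% | 8.3% | 42.2% | 95.3% |

*Table 2. A Gaussian router with $M=64$ that is exactly balanced at Top-1.*

## 7. Related Work

Balance at a prescribed budget can be enforced by assignment (Lewis et al., 2021) or by expert biases (Wang et al., 2024; Neitemeier et al., 2026). Hou and Yurtsever (2026) note that the ceiling on overload depends on $K$, which complicates comparisons between budgets. Gu et al. (2025) study empirically how accuracy and expert co-activation change when the inference budget exceeds the training budget. We know of no earlier bound that carries balance to a larger budget for general Gaussian or log-concave scores.

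**Distinction from Geometric Bounds.** Nazarov's bound on the Gaussian surface area of a polytope (see Klivans et al., 2008) controls a thin Euclidean layer around it. The regions studied here have no prescribed thickness. Chen et al. (2024) estimate the mass of the points that violate exactly one facet, for a particular random polytope. Clarkson and Shor (1989) count configurations that violate few constraints, with bounds that depend on the dimension.

Our Gaussian proof uses stochastic localization (Eldan, 2013) and a known entropy formula (Lehec, 2013; Eldan et al., 2020). The link between dilation and covariance deficiency in Lemma 3 also underlies the convex influences of De et al. (2022).

## 8. Conclusion

Balance at one budget controls the load at larger budgets when scores are log-concave. Each additional active expert costs a factor of order $\log^2M$ in the worst case, and $\log M$ for Gaussian scores. Neither rate can be improved. A federation that needs constant overload on its rare high-resource clients cannot obtain it from balance at lower budgets alone.

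## Appendix A. Foundational Facts

**(F1)** If $\mu$ is log-concave and a Borel set $E$ contains a convex combination $\sum_t\lambda_tE_t$ of Borel sets, then $\mu(E)\ge\prod_t\mu(E_t)^{\lambda_t}\ge\min_t\mu(E_t)$. Log-concavity is preserved by affine maps, marginals, convolution and restriction to convex sets (Prékopa, 1973).

**(F2)** The law $N(y,\sigma^2I)$ conditioned on a convex set has covariance at most $\sigma^2I$ (Brascamp and Lieb, 1976).

**(F3)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ (Lovász and Vempala, 2007).

**(F4)** Consider a finite bipartite graph with supplies on one side and capacities on the other. All supply can be shipped along the edges if every set of supply nodes has total supply at most the total capacity of its neighbours (Gale, 1957).

**(F5)** Any family of more than $k!(r-1)^k$ sets of size $k$ contains a *sunflower* of $r$ sets. This means that all their pairwise intersections equal one set, the *kernel* (Erdős and Rado, 1960).

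## Appendix B. Proofs

### B.1 Key Lemmas

**Lemma 1 (One-Dimensional Estimates).**

*(a) Let $g$ be integrable and log-concave on $\mathbb R$, with integral at least $w>0$ on each side of $0$. Then $g(0)/2\le g(s)\le2g(0)$ for $|s|\le w/(4g(0))$.*

*(b) For $\alpha,\delta\in(0,1)$ there is $\rho\ge1$ with the following property. If $\xi$ has a log-concave density and $\Pr(0\le\xi\le1)\ge\alpha$, then $\Pr(|\xi|>\rho)\le\delta$. If also $\Pr(\xi\le0)\ge\alpha$ and $\Pr(\xi\ge1)\ge\alpha$, then $\Pr(|\xi|<1/\rho)\le\delta$.*

*Proof.* (a) We have $g(0)>0$ because there is mass on both sides. Rescale so that $g(0)=w=1$, and by symmetry take $s>0$.

If $g(s)=e^{\lambda s}$ with $\lambda>0$, then $g(x)\le e^{\lambda x}$ for $x<0$, which forces $\lambda\le1$. Hence $g(s)\le e^s$ for all $s>0$.

If $g(s)<1/2$ for some $s\le1/4$, then $g(x)\le2^{-x/s}$ for $x\ge s$. This gives the contradiction
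$$\int_0^\infty g\le e^{1/4}-1+\frac1{8\log2}<1 .$$

(b) Let $\sigma$ be the standard deviation of $\xi$. By (F3), $\sigma\le1/\alpha$. By Chebyshev's inequality, any closed set of probability at least $\alpha$ has a point within $\sigma/\sqrt\alpha$ of the mean. Thus $|\mathbb E\xi|\le1+\alpha^{-3/2}$, and Chebyshev's inequality gives the first claim.

Under the additional hypotheses, the same observation gives $1\le2\sigma/\sqrt\alpha$. The density is then at most $2/\sqrt\alpha$, which gives the second claim. ∎

**Lemma 2 (Log-Concave Relaxation).** *Proposition 5.1 holds with $a=2$ and $C_K=64eK$.*

*Proof.* Put $w_t=\min(\Delta_t,p)/K$ and $m=\lfloor\log(e/p)\rfloor$. Then $m\ge1$ and $e^m>1/p$.

**Step 1: One facet per group.** Fix $t$ and let $k=|A_t|$. For $Z\sim\mu$ consider the function
$$b\in\mathbb R^{A_t}\ \longmapsto\ \mathbb E\Big[\max_{j\in A_t}(b_j-\log Z_j)\ \Big|\ Z\in P\Big]-\frac1k\sum_jb_j .$$
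It is finite because each $Z_j$ has a log-concave conditional density, and differentiable because ties have probability zero. It is unchanged when a constant is added to all $b_j$. It is also at least $\max_jb_j-\frac1k\sum_jb_j$ minus a constant. Hence it has a minimizer, at which each index attains the maximum with conditional probability $1/k$.

For this $b$, the $k$ convex sets
$$P_{A_t}\cap\{e^{-b_j}z_j\le e^{-b_l}z_l\ \text{for all } l\in A_t\},\qquad j\in A_t,$$
cover $P_{A_t}$, and each meets $P$ in mass $p/k$. One of them has mass at least $\Delta_t/k$ outside $P$. Call it $V_t$, with index $j_t$. A point of $V_t$ lies in $P$ exactly when $z_{j_t}\ge0$.

Let $g_t$ be the marginal density of $z_{j_t}$ under $\mu|_{V_t}$. It satisfies Lemma 1(a) with $w=w_t$. Define
$$y_t(z)=\frac{16m\,g_t(0)}{w_t}\,z_{j_t},\qquad D_t^\pm=V_t\cap\{\pm2m\le y_t\le\pm2m+1\}.$$
Since $2m+1\le4m$, Lemma 1(a) gives
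$$\frac{w_t}{32m}\le\mu(D_t^\pm)\le\frac{w_t}{8m}.\tag{2}$$
Because the groups are disjoint, $y_s\ge0$ on $V_t$ for every $s\ne t$.

**Step 2: Matching across one facet.** Label points by
$$R(x)=\{s:y_s(x)\le1\}\quad(x\in P),\qquad R'(z)=\{s:y_s(z)\le2\}\quad(z\in D_t^-).$$
Let $\pi(R)$ be the mass of the points of $P$ with label $R$. Let $\pi_t(R')$ be the mass of the points of $D_t^-$ with label $R'$.

Take $z\in D_t^-$ and $z'\in D_t^+$, and set $x=(z+z')/2$. Then $x\in V_t$ and $0\le y_t(x)\le1$, so $x\in P$. Since $z'\in P$, we also have $y_s(z)\le2y_s(x)$ for every $s$. Therefore $t\in R(x)\subseteq R'(z)$.

Let $\mathcal F$ be any family of labels and $Y=\{z\in D_t^-:R'(z)\in\mathcal F\}$. By (F1) and (2),
$$\mu\{x\in P:\ t\in R(x)\subseteq R'\text{ for some }R'\in\mathcal F\}\ \ge\ \sqrt{\mu(Y)\mu(D_t^+)}\ \ge\ \mu(Y)/2 .$$
By (F4) there are numbers $f_t(R,R')\ge0$, vanishing unless $t\in R\subseteq R'$, such that
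$$\sum_Rf_t(R,R')=\pi_t(R')/2,\qquad\sum_{R'}f_t(R,R')\le\pi(R).$$

Now draw a label $R$ with probability $\pi(R)/p$. Given $R$, put each $t$ into a random set $G$ independently with probability $\sum_{R'}f_t(R,R')/\pi(R)$. Then $G\subseteq R$, and by (2),
$$\mathbb E|G|=\sum_t\frac{\mu(D_t^-)}{2p}\ge\frac1{64mp}\sum_tw_t .\tag{3}$$

**Step 3: Crossing $m$ facets.** For $U\subseteq[T]$ with $|U|=m$ and $t\in U$, let $E_{U,t}=\{z\in D_t^-:U\subseteq R'(z)\}$. Then
$$p\Pr(U\subseteq G)\le\sum_{R\supseteq U}\sum_{R'}f_t(R,R')\le\sum_{R'\supseteq U}\pi_t(R')=\mu(E_{U,t}).$$
Consider a point of $\frac1m\sum_{t\in U}E_{U,t}$. For $s\in U$ it satisfies
$$y_s\le\frac{(1-2m)+2(m-1)}m<0,$$
and for $s\notin U$ it satisfies $y_s\ge0$. By (F1), the set $\{z:y_s(z)<0\iff s\in U\}$ has mass at least $p\Pr(U\subseteq G)$. These sets are disjoint for different $U$, so
$$p\,\mathbb E\binom{|G|}m\le1 .$$

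The function equal to $\binom xm$ for $x\ge m-1$ and to zero otherwise is convex. It is at least $(x/m)^m$ for $x\ge m$. If $\mathbb E|G|>em$, Jensen's inequality would give $pe^m\le1$, contrary to the choice of $m$. Hence $\mathbb E|G|\le em$, and (3) gives $\sum_tw_t\le64e\,m^2p$. ∎

**Lemma 3 (Covariance Deficiency).** *Let $\nu$ be a nondegenerate Gaussian measure on $\mathbb R^n$. Let $A_t$, $t\in\mathcal T$, be disjoint sets of size at most $K$ with $\nu(P)/\nu(P_{A_t})\in[1/4,3/4]$. In coordinates in which $\nu$ is standard, let $\Gamma$ be the covariance of $\nu(\cdot\mid P)$. Then $|\mathcal T|\le C_K\|I-\Gamma\|_{\mathrm{HS}}^2$.*

*Proof.* In these coordinates the $z_j$ are affine functions with linearly independent gradients. Let $\bar x$ be the mean of $\nu(\cdot\mid P)$, and put $d_j=z_j(\bar x)>0$. For $A\subseteq[n]$ and $r\ge0$ define
$$f_A(r)=\nu\big(P_A\cap\{z_j\ge-rd_j\text{ for all }j\in A\}\big)\big/\nu(P).$$
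By (F1), $f_A$ is log-concave, and $f_A(0)=1$. We bound $f_B$ in both directions, where $B=\bigcup_{t\in\mathcal T}A_t$.

**Lower bound.** Under $\nu(\cdot\mid P_{A_t})$, the variable $z_j/(2d_j)$ is log-concave. By Markov's inequality on $P$, it lies in $[0,1]$ with probability at least $1/8$. Lemma 1(b) with $\delta=1/(8K)$ and a union bound give $r_0=r_0(K)$ such that
$$f_{A_t}(r_0)\ge\tfrac78\cdot\tfrac43=\tfrac76 .$$
By log-concavity, $f_{A_t}(r)\ge1+cr$ on $[0,r_0]$, where $c=\log(7/6)/r_0$. The regions added to $P$ by different groups are disjoint, so
$$f_B(r)\ge1+cr|\mathcal T|\qquad(0\le r\le r_0).\tag{4}$$

**Upper bound.** Let $\Pi$ be the orthogonal projection onto the span of the gradients of $z_j$, $j\in B$. Its rank is $|B|$. By (F1), the image of $\nu|_{P_B}$ under $\Pi$ has density $e^{-V}$, with $V(y)-|y|^2/2$ convex. The function $V$ is finite everywhere, by linear independence of the gradients.

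Put $\bar y=\Pi\bar x$, and let $h$ be a subgradient of $V$ at $\bar y$. The subgradient inequality at $y$, followed by strong monotonicity of subgradients, gives
$$V\big(y+r(y-\bar y)\big)\ge V(y)+r|y-\bar y|^2+r\langle h,y-\bar y\rangle .$$
The map $y\mapsto y+r(y-\bar y)$ sends $\{z_j\ge0,\ j\in B\}$ onto $\{z_j\ge-rd_j,\ j\in B\}$. Let $Y$ be the projection of a sample from $\nu(\cdot\mid P)$. Changing variables yields
$$f_B(r)\le(1+r)^{|B|}\,\mathbb E\exp\big(-r|Y-\bar y|^2-r\langle h,Y-\bar y\rangle\big).$$
The exponent is bounded above for $r\in[0,1]$, so we may differentiate at $r=0^+$ under the expectation. Since $\mathbb EY=\bar y$, comparison with (4) gives
$$c|\mathcal T|\le|B|-\mathbb E|Y-\bar y|^2=\operatorname{tr}\big(\Pi(I-\Gamma)\big)\le\sqrt{K|\mathcal T|}\;\|I-\Gamma\|_{\mathrm{HS}} .$$
This proves the lemma with $C_K=K/c^2$. ∎

**Lemma 4 (Gaussian Relaxation).** *For Gaussian $\mu$, Proposition 5.1 holds with $a=1$.*

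*Proof.* Use coordinates in which $\mu$ is standard, and let $(X_s)_{0\le s\le1}$ be standard Brownian motion. Write $\mathbb P_0$ for its law conditioned on $X_1\in P$, and $\mathbb P_t$ for its law conditioned on $X_1\in P_{A_t}$. For $s<1$ define
$$\nu_s=N\big(X_s,(1-s)I\big),\qquad\Gamma_s=\frac{\operatorname{Cov}\nu_s(\cdot\mid P)}{1-s},\qquad\pi^t_s=\frac{\nu_s(P)}{\nu_s(P_{A_t})}.$$

**Step 1: Entropy bound.** This step is the formula of Eldan et al. (2020), and we recall its derivation. Let $v_s$ be the gradient of $\log\nu_s(P)$ with respect to $X_s$. The corresponding Hessian is $(\Gamma_s-I)/(1-s)$.

Under $\mathbb P_0$ we have $dX_s=v_s\,ds+d\widetilde X_s$, where $\widetilde X$ is a Brownian motion. The backward heat equation and Itô's formula give
$$d\log\nu_s(P)=\tfrac12|v_s|^2ds+\langle v_s,d\widetilde X_s\rangle,\qquad dv_s=\frac{\Gamma_s-I}{1-s}\,d\widetilde X_s .$$
By (F2), $0\preceq\Gamma_s\preceq I$. Both stochastic integrals are therefore square-integrable martingales on compact subintervals of $[0,1)$.

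Since $\nu_0(P)=p$ and $\nu_s(P)\le1$, the first equation gives $\int_0^1\mathbb E_0|v_s|^2ds\le2\log(1/p)$. The second gives
$$\mathbb E_0|v_s|^2\ge\int_0^s\frac{\mathbb E_0\|I-\Gamma_r\|_{\mathrm{HS}}^2}{(1-r)^2}\,dr .$$
Integrating over $s$ yields
$$\mathbb E_0\int_0^1\|I-\Gamma_s\|_{\mathrm{HS}}^2\,\frac{ds}{1-s}\le2\log(1/p).\tag{5}$$

**Step 2: Time spent undecided.** Fix $t$, write $\pi_s=\pi^t_s$, and put
$$\tau_t=\int_0^1\mathbf 1\{\pi_s\in[1/4,3/4]\}\,\frac{ds}{1-s}.$$
Under $\mathbb P_t$, the process $\pi_s$ is a continuous martingale. It starts at $\pi_0=p/(p+\Delta_t)$ and converges to $\mathbf 1\{X_1\in P\}$.

Its gradient with respect to $X_s$ is $\operatorname{Cov}(\mathbf 1_P(\xi),\xi)/(1-s)$, where $\xi\sim\nu_s(\cdot\mid P_{A_t})$. By Cauchy–Schwarz and (F2), this covariance has norm at most $\sqrt{1-s}/2$. Hence
$$d\langle\pi\rangle_s\le\frac{ds}{4(1-s)} .$$

Let $\psi$ be the $C^1$ function with $\psi(0)=\psi(1)=0$ and $\psi''=-\mathbf 1_{[1/4,3/4]}$. It equals $\min(x,1-x)/4$ outside $[1/4,3/4]$ and is at least $1/16$ inside. Thus $\psi(x)\ge x(1-x)/4$. The Itô–Tanaka formula gives $\psi(\pi_0)\le\mathbb E_t\tau_t/8$, so $\mathbb E_t\tau_t\ge2\pi_0(1-\pi_0)$.

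Up to time $s$, the density of $\mathbb P_0$ with respect to $\mathbb P_t$ is $\pi_s/\pi_0$. This is at least $1/(4\pi_0)$ whenever the integrand of $\tau_t$ is nonzero. Therefore
$$\mathbb E_0\tau_t\ge\frac{1-\pi_0}2\ge\frac{\min(\Delta_t,p)}{4p}.\tag{6}$$

**Step 3: Summation.** Lemma 3, applied to $\nu_s$, shows that at most $C_K\|I-\Gamma_s\|_{\mathrm{HS}}^2$ indices $t$ have $\pi^t_s\in[1/4,3/4]$. Summing (6) and using (5) gives $\sum_t\min(\Delta_t,p)\le8C_K\,p\log(1/p)$. ∎

Lemmas 2 and 4 prove Proposition 5.1. The next lemma removes disjointness for sets whose coordinates become negative together.

**Lemma 5 (Pure Sets).** *For $k\ge1$ and $\alpha\in(0,1]$ there are positive constants $\beta=\beta(k,\alpha)$ and $C(k,\alpha)$ with the following property. Let $\mu$ and $p$ be as in Proposition 5.1. Call a $k$-set $A$ pure if*
$$\alpha\,q(A)\le p\qquad\text{and}\qquad\sum_{\emptyset\ne A'\subsetneq A}q(A')\le\beta\,q(A).$$
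*Then $\sum_{A\text{ pure}}q(A)\le C(k,\alpha)\,p\log^a(e/p)$.*

*Proof.* Put $\kappa=\alpha/4$. Let $\rho$ be given by Lemma 1(b) with parameters $\kappa/3$ and $\kappa/(12k)$. Set $r=\lceil2\rho^5\rceil$ and $\beta=\kappa/(10rk)$.

We first claim that no $r$ pure sets with masses within a factor $2$ of each other form a sunflower with nonempty kernel. Suppose $A_1,\dots,A_r$ do, with kernel $I$, and fix $j\in I$.

**Step 1: Normalization.** Multiply $\mu$ by a constant so that $q(A_t)\in[1,2]$ for all $t$. Then $\mu(P)\ge4\kappa$. For each $t$, the union $N_t$ of the orthants $O_{A'}$ with $\emptyset\ne A'\subsetneq A_t$ has mass at most $2\beta$.

Rescale each coordinate so that $\mu(P\cap\{z_l\le1\})=\kappa$. Choose $h_l>1$ with $\mu(P\cap\{z_l\le h_l\})=2\kappa$.

For $l\in A_t$, the convex set $P_{A_t}\cap\{z_l\le h_l\}$ has mass at most $2\kappa+2+2\beta\le3$. Within it, each of the events $z_l\le0$, $0\le z_l\le1$ and $z_l\ge1$ has mass at least $\kappa$. By Lemma 1(b), its points with $|z_l|\notin[1/\rho,\rho]$ have mass at most $\kappa/(2k)$. Consequently the sets
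$$Y_t=O_{A_t}\cap\{-\rho\le z_l\le-1/\rho\text{ for all }l\in A_t\},\qquad X=P\cap\{1/\rho\le z_j\le1\}$$
satisfy $\mu(Y_t)>1/2$ and $\mu(X)\ge\kappa/2$.

**Step 2: Coordinates outside the kernel are rarely small on $X$.** For $l\in A_t\setminus I$, let $X_l=X\cap\{z_l<\rho^{-3}\}$. Take $x\in X_l$ and $y\in Y_t$. The vector $x+\rho^{-2}y$ is negative in coordinate $l$. It is nonnegative in coordinate $j$ and outside $A_t$.

After division by $1+\rho^{-2}$ it therefore lies in $N_t$. By (F1), $\min(\mu(X_l),\mu(Y_t))\le2\beta$, so $\mu(X_l)\le2\beta$. Removing all these sets from $X$ leaves a set $X'$ with
$$\mu(X')\ge\kappa/2-2rk\beta=3\kappa/10 .$$

**Step 3: Averaging the sunflower.** For $x\in X'$ and $y^{(t)}\in Y_t$, consider
$$z=\frac x{2\rho}+\frac1r\sum_{t=1}^ry^{(t)} .$$
We have $z_j\le1/(2\rho)-1/\rho<0$. An index $l\in A_t\setminus I$ belongs to no other set of the sunflower, so $z_l\ge1/(2\rho^4)-\rho/r\ge0$. All coordinates outside the sunflower are nonnegative.

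Thus the negative coordinates of $z$ form a nonempty subset of $I\subsetneq A_1$. After normalizing the coefficients, (F1) gives $\mu(N_1)\ge3\kappa/10>2\beta$. This contradiction proves the claim.

**Step 4: Passing to disjoint sets.** Return to the original measure. By the claim and (F5), each index belongs to at most $D=k!\,r^k$ pure sets with masses in any interval $[x,2x]$.

Scan the pure sets in decreasing order of mass, and keep a set if it is disjoint from those already kept. Every pure set meets a kept set of at least its own mass. Summing over dyadic intervals, the sets charged to a kept set $A$ have total mass at most $2kD\,q(A)$.

Finally, $\alpha\,q(A)\le\min(\mu(P_A)-p,\ p)$. Proposition 5.1, applied to the kept sets, completes the proof. ∎

### B.2 Proof of Theorem 4.1

Add independent $N(0,\sigma^2I)$ noise to $S$. This preserves log-concavity and Gaussianity. By Assumption 2, all loads converge to their original values as $\sigma\to0$. We may therefore assume that $S$ has a positive continuous density. We may also assume $K<M$, since otherwise $L_K=1$.

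Fix an expert $i$ and use the notation of Sec. 5.1. By (1), it suffices to prove
$$\sum_{|J|=K}q(J)\le C_K(\log M)^aL_K .$$
Put $\theta=M^{-K-1}$ and $\alpha_K=1/2$. For $k=K,\dots,2$ define
$$\alpha_{k-1}=\min\{\alpha_k,\ 2^{-k}\beta(k,\alpha_k)\}.$$
We divide the $K$-sets $J$ into three classes.

**Light sets: $q(J)\le\theta$.** Their total mass is at most $M^K\theta=1/M\le L_K$.

**Anchored sets: $q(J)>\theta$, and $q(J\setminus A)\ge\alpha_{|A|}\,q(J)$ for some nonempty $A\subseteq J$.** Choose such an $A$ of the smallest size $k$, and put $I=J\setminus A$. For $\emptyset\ne A'\subsetneq A$, minimality gives
$$q(I\cup A')<\alpha_{|A\setminus A'|}\,q(J)\le2^{-k}\beta(k,\alpha_k)\,q(J).$$

Reverse the signs of the coordinates in $I$. This preserves log-concavity and Gaussianity, and maps $O_{I\cup A'}$ to $O_{A'}$ up to a null set for every $A'\subseteq A$. For the reflected measure, the positive orthant has mass $q(I)$, and $A$ is pure with parameters $(k,\alpha_k)$.

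By Lemma 5, the sets $J$ assigned to a given $I$ have total mass at most $C_K\,q(I)\log^a(e/q(I))$. If any set is assigned to $I$, then $q(I)\ge\alpha_1\theta$, so $\log(e/q(I))\le C_K\log M$. Summing over $|I|<K$ and using (1) bounds this class by $C_K(\log M)^aL_K$.

**Remaining sets.** Put $p_*=\max(q(\emptyset),\theta/2)$. Taking $A=J$ in the definition of an anchored set shows that every remaining set has $q(J)>2p_*$. If the class is nonempty, choose a maximal disjoint subfamily $J_1,\dots,J_T$.

Translate $\mu$ by $s(1,\dots,1)$, with $s\ge0$ chosen so that $P$ has mass $p_*$. The mass of each $P_{J_t}$ does not decrease, so it remains at least $2p_*$. Proposition 5.1 gives
$$T\le C_K\log^a(e/p_*)\le C_K(\log M)^a .$$
By maximality, every remaining set contains one of the $KT$ indices in $\bigcup_tJ_t$. By (1), their total original mass is at most $KTL_K$.

Adding the three bounds proves the first inequality. Iteration gives the bound for $K'>K$.

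**The case $K=1$.** Since $q(\emptyset)\le L_1<1$, there is $s\ge0$ such that $Z+s(1,\dots,1)$ lies in $P$ with probability $L_1$. Let $q_s$ denote the orthant masses after this translation.

On the event defining $q_s(\{j\})$ we have $S_j>S_i+s\ge S_l$ for all $l\ne j$. Hence $q_s(\{j\})\le L_1$. The translation cannot increase the number of negative coordinates. Proposition 5.1, applied to the singletons, therefore gives
$$u_i(2)\le L_1+\sum_jq_s(\{j\})\le L_1+C_1L_1\log^a(e/L_1).$$
For $a=2$ we have $1+C_1=1+64e<175$. ∎

### B.3 Proof of Corollary 1

1. Monotonicity in the budget gives $u_i(K_{\min})\le\tilde u_i=\bar K/M$. Apply Theorem 4.1.
2. Merge clients with the same law and budget. Each of the $B$ merged clients satisfies $p_c\max_iu_{c,i}(K_c)\le\max_i\tilde u_i$. Apply Theorem 4.1 to each of them and sum.
3. An expert of unmodulated rank greater than $K'+N_p$ keeps its logit, and at least $K'$ experts with unchanged logits lie above it. It is therefore inactive. The modulated loads are thus at most $L_{K'+N_p}$, and Theorem 4.1 applies. ∎

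### B.4 Proof of Theorem 6.1

Both laws of $Z$ in Sec. 6 are exchangeable and have log-concave densities, so $S$ is log-concave and has no ties. Let $N$ count the negative coordinates of $Z$. Then $u_M(K)=\Pr(N<K)$.

In the second example, $k$ negative coordinates range over a simplex of volume $\delta^k/k!$, and each positive coordinate integrates to one. In both examples, therefore,
$$\Pr(N=k)=\frac1{\mathcal Z}\binom nk\frac{\delta^k}{(k!)^{a-1}},\qquad\mathcal Z\le\sum_{k\ge0}\frac{(n\delta)^k}{(k!)^a}\le\exp\big(a(n\delta)^{1/a}\big).$$

As $\delta$ runs from $0$ to $\infty$, $\Pr(N<K)$ moves continuously from $1$ to $0$. Choose $\delta$ so that it equals $K/M$. The other $M-1$ loads are equal and all loads sum to $K$, so the router is balanced at $K$.

Since $1/\mathcal Z=\Pr(N=0)\le K/M$, we have $n\delta\ge(\log(M/K)/a)^a$. For $n\ge2K'$ and $k\le K'-2$ it follows that
$$\frac{\Pr(N=k+1)}{\Pr(N=k)}=\frac{(n-k)\delta}{(k+1)^a}\ \ge\ \lambda:=\frac12\Big(\frac{\log(M/K)}{aK'}\Big)^a .$$
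For large $M$ we have $\lambda\ge1$. Then $\Pr(N=K-1)$ is the largest of $K$ terms that sum to $K/M$, so it is at least $1/M$. Hence
$$u_M(K')\ge\Pr(N=K'-1)\ge\lambda^{K'-K}/M ,$$
which is the claimed bound. ∎

## Appendix C. Discussion and Limitations

The exponents are sharp for fixed budgets and growing $M$. The constants are not optimized, and those from Lemma 5 grow rapidly with $K$. The upper bounds are therefore not informative at $M=64$, where Table 2 shows that the overload can indeed be severe. The correct dependence on budgets that grow with $M$ remains open.

Log-concavity is a modelling assumption, and we do not claim that transformer activations satisfy it. Section 3.2 shows that some assumption is necessary, and the proof of Corollary 1(2) extends the bounds to mixtures of $B$ log-concave laws at the cost of one factor $B$. Finally, the results control the most heavily used expert. They give no lower bound on the load of the least used one.
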